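\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rm}{R_{\max}}
\allowdisplaybreaks

\title{Two Critical Dimensions for the Sample Complexity of Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many trajectories are needed to find an $\epsilon$-second-order stationary policy when the smooth policy class is known and has a fixed number $d$ of parameters. Variance-reduced methods use $\tilde O(\epsilon^{-3})$ trajectories. This rate is usually called optimal because of oracle bounds whose dimension grows with $1/\epsilon$. We prove that the minimax exponent, over all learning algorithms, \emph{equals $2$ if and only if $d\le4$, and equals $3$ if and only if $d\ge12$}. In both ranges the bounds also match in the discount factor $\gamma$. For $d\ge12$ the complexity is $\tilde\Theta((1-\gamma)^{-9/2}\epsilon^{-3})$. The lower bounds hold for a policy that simply adds logistic or Gaussian noise to its parameter, even if the learner has a generative model and unlimited computation. The upper bounds come from new algorithms that use cheap, inaccurate value estimates to skip parts of a descent path. For $5\le d\le11$ the exponent lies strictly between $2$ and $3$, and its exact value is left open.
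\end{abstract}

\section{Introduction}
The objective in policy optimization is nonconvex, so general guarantees concern stationary points. Second-order stationary points (SOSPs) are the preferred target because they exclude strict saddles. The main cost is the number of trajectories. Sun, Zhang and Yang \cite{sun} reduced this cost to $\tilde O(\epsilon^{-3})$ with the variance-reduced cubic-regularized method VR-CR-PN, and described the rate as matching the lower bound.

The standard evidence for optimality comes from stochastic optimization \cite{arjevani}. There the algorithm sees only local derivative estimates, and the hard instances have dimension polynomial in $1/\epsilon$. A reinforcement learner is in a different position. It knows its policy class, it can re-evaluate old trajectories at new parameters, and its number of parameters does not grow as $\epsilon$ shrinks. In supervised learning these advantages give $\tilde O(\epsilon^{-2})$ samples in every fixed dimension, by uniform convergence of gradients and Hessians \cite{mei}. They also give first-order stationary policies at that rate when the distribution shift between policies is uniformly bounded \cite{montenegro}.

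This leads to a basic question: for a known policy class of fixed dimension, is the true price of distribution shift $\epsilon^{-2}$ or $\epsilon^{-3}$? Both answers occur, and we determine exactly the dimensions in which each does. The contributions are as follows.
\begin{itemize}
\item \textbf{A lower bound for all learners in constant dimension.} For every $d\ge12$, $\tilde\Omega(\epsilon^{-3})$ trajectories are necessary. For every $d\ge5$, at least $\tilde\Omega(\epsilon^{-2.1})$ are necessary.
\item \textbf{Algorithms showing that both thresholds are exact.} Under the assumptions of \cite{sun}, $\epsilon^{-2-o(1)}$ trajectories suffice for $d\le4$, and $\tilde O(\epsilon^{-3+c_0})$ suffice for $d\le11$. Here $c_0>0$ is an absolute constant.
\item \textbf{The optimal dependence on the horizon.} The problem is governed by the single quantity $\epsilon(1-\gamma)^{3/2}$. The optimal factor is $(1-\gamma)^{-3}$ for $d\le4$ and $(1-\gamma)^{-9/2}$ for $d\ge12$. The parameter choices of VR-CR-PN give $(1-\gamma)^{-6}$.
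\end{itemize}

\section{Related Work}
\paragraph{Variance Reduction}
Hessian-aided and recursive estimators find first-order stationary policies with $O(\epsilon^{-3})$ trajectories \cite{shen,xu}. Defensive importance sampling removes the assumption on the variance of the weights \cite{paczolay}. Under such an assumption, reusing all past trajectories gives $\tilde O(d\epsilon^{-2})$ \cite{montenegro}. Our reduction uses importance sampling within a small region, an idea familiar from \cite{metelli}. The required moment bounds are proved rather than assumed.

\paragraph{Second-Order Policy Optimization}
The bounds for SOSPs have improved from $\tilde O(\epsilon^{-9/2})$ \cite{yang} to $\tilde O(\epsilon^{-7/2})$ \cite{maniyar} and then to $\tilde O(\epsilon^{-3})$ \cite{sun}. Table~\ref{tab} compares the last two with our results.

\paragraph{Sample Complexity Analysis}
Paczolay et al.\ \cite{paczolay} prove an $\Omega(\epsilon^{-3})$ bound for policy gradient methods, following the oracle approach of \cite{arjevani}. Cesani et al.\ \cite{cesani} observe that interaction with an MDP reveals more than a gradient oracle does. They prove an $\Omega(\epsilon^{-2})$ bound for all learners, for global optimality under gradient domination.

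\paragraph{Local Search in Fixed Dimension}
We use Aldous's warm start by random sampling \cite{aldous}, a noisy version of Aaronson's relational adversary \cite{aaronson}, a clock coordinate as in \cite{zhang}, and periodic extension as in \cite{hollender}. The closest work in technique concerns \emph{exact} values and gradients of a smooth function. In that model gradient descent is optimal for $d\ge7$ \cite{zhou}, and Ou, Paudice and Wang \cite{ou} show that the critical dimension is six. Their paper already uses nested rooms with hidden exits and couples two paths that share a random prefix. Their algorithms explore low components and select boxes by counting low vertices. In our problem the cost of a query depends on its precision, so the adversary must control the size of every discrepancy and the learner must choose among precisions. This trade-off produces the thresholds $4$ and $12$.

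\begin{table}[t]
\centering
\caption{Trajectories needed for an $\epsilon$-SOSP, up to logarithmic factors. The constants in the last five rows depend on $d$.}
\label{tab}
\begin{tabular}{llcc}
\toprule
\textbf{Source}&\textbf{Dimension}&\textbf{Upper bound}&\textbf{Lower bound for all learners}\\
\midrule
CR-PN \cite{maniyar}&any&$\epsilon^{-7/2}$&--\\
VR-CR-PN \cite{sun}&any&$\epsilon^{-3}$&--\\
\midrule
This paper&$d\le3$&$\epsilon^{-2}$&$\epsilon^{-2}$\\
&$d=4$&$\epsilon^{-2-o(1)}$&$\epsilon^{-2}$\\
&$d=5$&$\epsilon^{-5/2-o(1)}$&$\epsilon^{-21/10}$\\
&$6\le d\le11$&$\epsilon^{-3+c_0}$&$\epsilon^{-3+9/(2d)}$\\
&$d\ge12$&$\epsilon^{-3}$&$\epsilon^{-3}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $a_+=\max\{a,0\}$. The set $B_\infty(x,r)$ consists of the lattice points within $\ell_\infty$-distance $r$ of $x$. Lattice points at $\ell_\infty$-distance one are \emph{neighbors}. Positive constants $c,C$ depend only on $d$ and may change from line to line.

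\section{Policy Gradient Framework}
Consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,\mathsf P,r,\gamma,\rho)$ with measurable state and action spaces, transition kernel $\mathsf P$, cost $r$, discount factor $\gamma\in[1/2,1)$ and initial distribution $\rho$. A policy class is a family of positive densities $\pi_\theta(a|s)$, three times continuously differentiable in $\theta\in\RR^d$. With $r_h=r(s_h,a_h)$, the objective and its truncation are
\[
J(\theta)=\EE_\theta\sum_{h\ge0}\gamma^hr_h,\qquad J_H(\theta)=\EE_\theta\sum_{h<H}\gamma^hr_h .
\]

A \emph{learner} knows the policy class and $\gamma$. It also knows a bound $\Rm$ on the costs and a bound $G$ on the derivatives of the log-policy (Assumptions~\ref{a1} and~\ref{a2}). It collects trajectories from $s_0\sim\rho$, choosing actions and trajectory lengths by any adaptive randomized rule. It then outputs any point of $\RR^d$.

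For a gradient tolerance $\epsilon$ and a curvature tolerance $\delta$, put
\begin{equation}\label{eq:eta}
\Gamma=\frac1{1-\gamma},\qquad \eta=\frac{\epsilon}{\Rm G\,\Gamma^{3/2}},\qquad \eta_2=\frac{\delta}{\Rm G^2\Gamma^2}.
\end{equation}
From now on a tilde hides powers of $\log(\Gamma/\eta)$ and constants depending on $d$.

\section{Formulation of the Algorithms}
\subsection{A Value Estimator for a Whole Cell}
Let $H=\lceil C\Gamma\log(\Gamma/\eta)\rceil$ and $T=\lceil CH/(\Gamma\eta)\rceil$, with $C$ large. Thus $T=\tilde O(1/\eta)$. Rescale the parameter to $\vartheta=G\sqrt H\,\theta$, and set
\[
\bar J(\vartheta)=\frac{J_H(\theta)}{\Rm\Gamma}\in[-1,1],\qquad X(\vartheta)=\sum_{h<H}\log\pi_\theta(a_h|s_h).
\]
A trajectory drawn at $\vartheta=x\in\ZZ^d$ gives the unbiased estimate
\begin{equation}\label{eq:Y}
Y(\vartheta)=\frac{\sum_{h<H}\gamma^hr_h}{\Rm\Gamma}\,e^{X(\vartheta)-X(x)}
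\end{equation}
of $\bar J(\vartheta)$. Its variance turns out to be bounded throughout the unit cells near $x$. We may therefore treat each cell as one point, with value
\begin{equation}\label{eq:f}
f(x)=\frac T2\Big(1+\min\big\{\bar J(\vartheta):\vartheta\in T^{-1}\ZZ^d\cap(x+[0,1]^d)\big\}\Big).
\end{equation}
Estimating $f(x)$ within $a$ takes $\tilde O(T^2/a^2)$ trajectories. This suggests the following problem.

\emph{Noisy lattice search.} A function $f:\ZZ^d\to[0,T]$ is unknown. A query at $x$ with \emph{precision} $a\ge1$ costs $a^{-2}$ and returns an arbitrary number within $a$ of $f(x)$. A point $x\in U$ is a \emph{$k$-minimum on $U$} if $f(y)\ge f(x)-k$ for all its neighbors $y\in U$. The goal is a $6$-minimum on $\ZZ^d$.

A \emph{greedy step} queries $x$ and its neighbors with precision $1$. It moves to a neighbor whose answer is at least $3$ below that of $x$, if there is one. The step costs at most $3^d$. It either lowers $f$ by at least $1$ or certifies a $5$-minimum. Greedy descent therefore costs $O(T)$, which corresponds to $\tilde O(\eta^{-3})$ trajectories. The next two methods improve on it.

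\subsection{Descent by Sampling and Exploration}\label{sec:descend}
Fix integers $1=a_0\le a_1\le\dots\le a_n$ with $a_n\ge T$. The procedure $\textsc{Descend}_j(U,g,x)$ takes a known set $U\ni x$ and a function $g$ equal to $f$ plus a known function. It returns $y\in U$ with $g(y)\le g(x)$ and certifies one of two outcomes:
\begin{itemize}
\item a \emph{drop}: $g(y)\le g(x)-10a_j$;
\item a \emph{minimum}: $y$ is a $(5+j/n)$-minimum of $g$ on $U$.
\end{itemize}
For $j=0$ it takes up to ten greedy steps within $U$. For $j\ge1$, put
\[
a=a_{j-1},\qquad V=U\cap B_\infty(x,10na_j),\qquad \tilde g=g+\|\cdot-x\|_\infty/n .
\]
The procedure queries $\tilde g$ with precision $a$. To \emph{improve} a point with a list means to query all of them, and to switch to the point with the lowest answer if that answer is at least $2a$ below the answer at the original point. The steps are:
\begin{enumerate}
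\item Improve $x$ with $\lceil(n+3)\sqrt{|V|}\rceil$ uniform samples from $V$, obtaining $x_1$.
\item Let $x_2=\textsc{Descend}_{j-1}(V,\tilde g,x_1)$. If the outcome is a minimum, set $y=x_2$ and go to step 5.
\item Run a breadth-first search in $V$ from $x_2$. Admit a point if its answer exceeds that of $x_2$ by at most $2a$. Let $V'$ be the admitted set.
\item Improve $x_2$ with $V'$, obtaining $x_3$. Let $y=\textsc{Descend}_{j-1}(V',\tilde g,x_3)$.
\item Return $y$. Report a drop if $\|y-x\|_\infty=10na_j$, and a minimum otherwise.
\end{enumerate}

\subsection{Descent by Filtered Jumps}\label{sec:jump}
This method is stated for $d=11$. In lower dimensions we add dummy coordinates. Let $n$ be a large absolute constant, and put
\[
L=\lfloor T^{1/(2(n+1)^2)}\rfloor,\qquad K=L^{2n+2},\qquad \varrho_i=(10KL^2)^i .
\]
A \emph{$p$-cube} is a cube in the standard partition of $\ZZ^{11}$ into cubes of side $K^p$. Write $\Delta_j(y,z)$ for the difference of fresh answers at $y$ and $z$ with precision $K^j$. It is within $2K^j$ of $f(y)-f(z)$. At level $i\in\{1,\dots,n\}$ and current point $z$ we use four routines.

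\emph{Testing a point $y$.} For $j=n,n-1,\dots,i$, stop and accept if $\Delta_j(y,z)\le-3K^j$, and stop and reject if $\Delta_j(y,z)\ge3K^j$. Reject if neither ever happens. Points whose values are far from $f(z)$ are thus decided cheaply.

\emph{Searching a set $W$.} Test independent uniform points of $W$ until one is accepted or a budget of $K^{i-1}$ is exhausted.

\emph{Marking with parameters $(p,b,\nu)$.} For each $p$-cube $Q$ meeting $B_\infty(z,\varrho_i)$, let $Q^+$ be its $\ell_\infty$-neighborhood of radius $K^{p+1}$. Draw $\lceil2K^{1-\nu}|Q^+|\rceil$ uniform points $y\in Q^+$. Mark $Q$ if at least $K$ of the draws have $|\Delta_b(y,z)|\le5K^b$. The result is the set
\[
W=B_\infty(z,\varrho_i)\cap\bigcup_{Q\text{ marked}}Q^+ .
\]

\emph{Jumping.} Search $B_\infty(z,\varrho_i)$. Then consider every integer triple with $0\le p<i$, $0\le b\le n$ and $0\le\nu\le11(p+1)$ whose marking costs at most $K^{i-1}$. For each, mark and search the resulting set if it is nonempty. The jump \emph{fails} if no search accepts a point.

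A \emph{round of level $0$} is a greedy step. A \emph{round of level $i\ge1$} attempts a jump at level $i$. It moves to the first accepted point if there is one. Otherwise it runs $KL^2$ rounds of level $i-1$. The method repeats rounds of level $n$ and halts as soon as a greedy step certifies a $5$-minimum.

\subsection{Algorithm}
Algorithm~\ref{alg} combines the estimator with the appropriate lattice method. The lattice method is aborted if it exceeds the cost bound proved for it in Appendix~\ref{app:upper}.

\begin{algorithm}[t]
\caption{Policy optimization by noisy lattice search}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} accuracy $\epsilon$, constants $\gamma,\Rm,G$, and the policy class.
\State Answer each query to \eqref{eq:f} by median-of-means estimates based on fresh copies of \eqref{eq:Y}.
\If{$d\le5$} $x\gets\textsc{Descend}_n(\ZZ^d,f,0)$
\ElsIf{$d\le11$ and $T$ exceeds an absolute constant} find $x$ by filtered jumps
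\Else\ find $x$ by greedy descent
\EndIf
\State Draw $\lceil CT^2\log T\rceil$ trajectories at $x$. Estimate $\nabla\bar J$ and $\nabla^2\bar J$ on $T^{-1}\ZZ^d\cap(x+[-2,2]^d)$.
\State Let $\hat\vartheta$ minimize the estimate of $\max\{\|\nabla\bar J\|,-\lambda_{\min}(\nabla^2\bar J)\}$ on this grid.
\State \textbf{return} $\hat\vartheta/(G\sqrt H)$
\end{algorithmic}
\end{algorithm}

\section{Convergence Results and Lower Bounds}
\begin{definition}[Second-Order Stationary Point]
A parameter $\theta$ is an $(\epsilon,\delta)$-SOSP if $\|\nabla J(\theta)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2J(\theta))\ge-\delta$. It is an $\epsilon$-SOSP if this holds with $\delta$ a fixed positive multiple of $\sqrt\epsilon$.
\end{definition}

\begin{assumption}[Bounded costs]\label{a1}
$|r(s,a)|\le\Rm$ for all $s,a$.
\end{assumption}
\begin{assumption}[Smooth log-policy]\label{a2}
$\|\nabla_\theta^k\log\pi_\theta(a|s)\|\le G^k$ for $k=1,2,3$ and all $\theta,s,a$.
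\end{assumption}
These are the assumptions of \cite{sun}, with $G=\max\{G_1,G_2^{1/2},G_3^{1/3}\}$ in their notation.

\begin{definition}[Minimax Sample Complexity]
$N_d(\epsilon,\delta)$ is the least $N$ with the following property. For every $d$-parameter policy class satisfying Assumption~\ref{a2}, some learner uses at most $N$ trajectories and, on every MDP satisfying Assumption~\ref{a1}, outputs an $(\epsilon,\delta)$-SOSP with probability at least $7/8$.
\end{definition}

\begin{lemma}[Reduction]\label{lem:red}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $\eta\le\min\{1/2,\eta_2\}$. Suppose a lattice method finds a $6$-minimum within cost $B\le CT$ with probability at least $15/16$, for every $f$ and every way of answering the queries. Then Algorithm~\ref{alg} with this method returns an $(\epsilon,\delta)$-SOSP with probability at least $7/8$. It uses $O((B+1)T^2\log T)$ trajectories of length $H$.
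\end{lemma}
\begin{proof}See Appendix~\ref{app:red}.\end{proof}

\begin{theorem}[Upper Bounds]\label{thm:upper}
There is an absolute constant $c_0>0$ such that, for $\eta\le\min\{1/2,\eta_2\}$,
\[
N_d(\epsilon,\delta)=\begin{cases}
\tilde O(\eta^{-2}),&d\le3,\\
\tilde O\big(\eta^{-d/2}e^{C\sqrt{\log(1/\eta)}}\big),&d=4,5,\\
\tilde O(\eta^{-3+c_0}),&6\le d\le11,\\
\tilde O(\eta^{-3}),&d\ge12.
\end{cases}
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{theorem}[Lower Bounds]\label{thm:lower}
For every $d$ there is $c>0$ such that, for $\eta\le c$ and $\eta_2\le c/\log^2(1/\eta)$,
\[
N_d(\epsilon,\delta)=\begin{cases}
\Omega(\eta^{-2}),&d\ge1,\\
\tilde\Omega(\eta^{-3+9/(2d)}),&5\le d\le11,\\
\tilde\Omega(\eta^{-3}),&d\ge12.
\end{cases}
\]
These bounds hold for the single policy class that plays $a=G\theta/\sqrt d+\zeta$ in every state, where $\zeta\in\RR^d$ has independent standard logistic coordinates.
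\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The same proof covers Gaussian $\zeta$ and learners with a generative model. It also covers the task of finding $\theta$ with $\|\nabla J(\theta)\|\le\epsilon$ and $J(\theta)\le J(0)$.

\begin{corollary}[Critical Dimensions]\label{cor}
Fix $\gamma,\Rm,G$, let $\delta$ be a fixed positive multiple of $\sqrt\epsilon$, and put $\alpha_d=\limsup_{\epsilon\to0}\log N_d(\epsilon,\delta)/\log(1/\epsilon)$. Then $2\le\alpha_d\le3$, and
\[
\alpha_d=2\iff d\le4,\qquad\qquad \alpha_d=3\iff d\ge12 .
\]
Moreover, for $d\ge12$ and all parameters covered by both theorems,
\[
N_d(\epsilon,\delta)=\tilde\Theta\left(\frac{\Rm^3G^3}{(1-\gamma)^{9/2}\,\epsilon^3}\right).
\]
\end{corollary}
\begin{proof}
When $\delta$ is a fixed multiple of $\sqrt\epsilon$, $\eta_2$ is a fixed multiple of $\sqrt\eta$. Both theorems then apply for small $\epsilon$. Since $3-9/(2d)\ge2.1$ for $d\ge5$ and $c_0>0$, the equivalences follow. The last display is $\tilde\Theta(\eta^{-3})$ written out using \eqref{eq:eta}.
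\end{proof}

An informal count shows where the number twelve comes from. The hard instance builds a descent path of length about $\ell^2$ from $\ell$ rooms, each hiding a hard path of length $\ell$. The rooms are about $\ell^2$ deep, so probing for one costs only $\ell^{-4}$. A budget of $\ell^2$ buys $\ell^6$ probes, or $\ell^5$ per room. We hide each exit in a face of area $\ell^6$. The next room must lie within distance $\ell$, so it fills a fraction $\ell^6/\ell^{d-1}$ of the available cross-section. This is at most $\ell^{-5}$ exactly when $d\ge12$. Theorem~\ref{thm:upper} shows that no other construction reaches exponent $3$ in a lower dimension.

\section{Conclusions}
For a known smooth policy class with at most four parameters, finding a second-order stationary policy costs essentially as much as estimating one gradient. From five parameters on, distribution shift costs a polynomial factor. From twelve on, and no earlier, the $\epsilon^{-3}$ rate of variance-reduced methods is optimal among all learners.

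We have not determined $\alpha_d$ for $5\le d\le11$. The constant $c_0$ is extremely small and the constants in our algorithms are exponential in $d$, so the upper bounds locate the statistical limit and are not meant for practical use. The lower bounds use continuous actions, and particular policy classes may be easier.

\appendices
\section{Useful Lemmas}
\subsection{Median of Means}
\begin{lemma}[\cite{lugosi}]\label{lem:mom}
Let a real random variable have variance at most $V$, and let $a>0$ and $0<\beta<1/2$. From $O((1+V/a^2)\log(1/\beta))$ independent copies, the median-of-means estimator is within $a$ of the mean with probability at least $1-\beta$.
\end{lemma}

\subsection{An Adversary Bound for Noisy Queries}
In the next lemma an \emph{instance} is a function $\mu:\RR^d\to[-1/2,1/2]$ with an associated set of correct outputs. A query at $x$ returns an independent sign with mean $\mu(x)$.

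\begin{lemma}\label{lem:adv}
Let $\mu,\mu'$ be random instances whose sets of correct outputs are disjoint with probability at least $0.9$. Let $Z,Z'$ be nonnegative random functions such that, for every $x$,
\[
(\mu(x)-\mu'(x))^2\le Z(x)+Z'(x),\qquad \EE[Z(x)\mid\mu]\le\sigma,\qquad \EE[Z'(x)\mid\mu']\le\sigma .
\]
An algorithm that makes at most $N$ queries and is correct with probability at least $7/8$ on each instance has $N\ge1/(5\sigma)$.
\end{lemma}
\begin{proof}
We may assume that exactly $N$ queries are made. Fix the algorithm's seed. For a string $h$ of answers, let $x_h$ be the next query, and let $P(h)$ and $P'(h)$ be the probabilities of $h$ under $\mu$ and $\mu'$. Put
\[
\Psi(h)=\frac{P(h)P'(h)}{P(h)+P'(h)}\le\min\{P(h),P'(h)\},\qquad O_k=\sum_{|h|=k}\Psi(h).
\]
Then $O_0=1/2$. Let $q,q'$ be the two laws of the answer at $x_h$. Put $\lambda=P(h)/(P(h)+P'(h))$ and $\bar q=\lambda q+(1-\lambda)q'$, so that $\bar q_\pm\ge1/4$. Expanding $q$ and $q'$ around $\bar q$ gives
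\[
\sum_{s=\pm}\frac{\Psi(hs)}{\Psi(h)}=\sum_s\frac{q_sq'_s}{\bar q_s}
=1-\lambda(1-\lambda)\sum_s\frac{(q_s-q'_s)^2}{\bar q_s}\ge1-\tfrac12(\mu(x_h)-\mu'(x_h))^2 .
\]
Hence
\[
0\le O_k-O_{k+1}\le\tfrac12\sum_{|h|=k}\big(P(h)Z(x_h)+P'(h)Z'(x_h)\big).
\]
Since $P(h)$ is a function of $\mu$ and $P'(h)$ is a function of $\mu'$, the right side has expectation at most $\sigma$. Thus $\EE O_N\ge1/2-N\sigma$.

If the sets of correct outputs are disjoint, then $O_N$ is at most the sum of the two error probabilities. Averaging over the seed and the instances gives $\EE O_N\le0.9/4+0.1/2<0.3$.
\end{proof}

\subsection{Folded Random Walks}
Let $Q_w=[-w/\sqrt D,w/\sqrt D]^D$, which lies in the ball of radius $w$ in $\RR^D$. \emph{Folding} onto a cube is the $1$-Lipschitz map that fixes the cube and is extended by repeated reflection in its faces.

\begin{lemma}\label{lem:walk}
Add $j\ge1$ independent uniform points of $Q_S$ to a fixed vector, and fold the sum onto $Q_w$. The result has density at most $C((S\sqrt j)^{-D}+w^{-D})$, where $C$ depends only on $D$.
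\end{lemma}
\begin{proof}
The coordinates are independent. Before folding, each has a log-concave density with standard deviation of order $S\sqrt j$. That density is unimodal and at most $C/(S\sqrt j)$. Folding sums it over two arithmetic progressions with step $4w/\sqrt D$. By unimodality, each sum is at most twice the maximum plus $\sqrt D/(4w)$. Multiplying over the coordinates proves the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}
\paragraph{Truncation}
Differentiating under the expectation, the gradient and Hessian of $\theta\mapsto\EE_\theta r_h$ have norms at most $\Rm G(h+1)$ and $2\Rm G^2(h+1)^2$. Also $\sum_{h\ge H}\gamma^h(h+1)^2\le C\Gamma^3\gamma^{H/2}$. The choice of $H$ and the condition $\eta\le\eta_2$ give
\begin{equation}\label{eq:trunc}
\|\nabla J-\nabla J_H\|\le\epsilon/2,\qquad\|\nabla^2J-\nabla^2J_H\|\le\delta/2 .
\end{equation}

\paragraph{Moments of the Estimator}
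In the variable $\vartheta$, Assumption~\ref{a2} gives $\|\nabla^2X\|\le1$ and $\|\nabla^3X\|\le1$. For a trajectory drawn at $x$, each score has conditional mean zero. Thus $\nabla X(x)$ is a sum of $H$ martingale differences of norm at most $H^{-1/2}$. Put $\xi=\|\nabla X(x)\|$. By the Azuma--Hoeffding inequality in each coordinate, $\EE e^{\lambda\xi}$ is bounded in terms of $\lambda$ and $d$ alone.

On $x+[-2,2]^d$, Taylor's theorem gives $X(\vartheta)-X(x)\le C(\xi+1)$ and $\|\nabla X(\vartheta)\|\le\xi+C$. Hence $\|\nabla^kY(\vartheta)\|\le Ce^{C\xi}$ there for $0\le k\le3$. Since $\EE\nabla^kY=\nabla^k\bar J$, the first three derivatives of $\bar J$ are bounded by $C$ on $\RR^d$. Moreover, every entry of $Y$, $\nabla Y$ and $\nabla^2Y$ has variance at most $C$ on $x+[-2,2]^d$.

\paragraph{Answering Queries}
A query with $a>T$ can be answered by $0$. There are at most $BT^2$ other queries. Apply Lemma~\ref{lem:mom} at each of the $(T+1)^d$ grid points in \eqref{eq:f}, using the same trajectories for all of them. By a union bound, $O(T^2a^{-2}\log T)$ trajectories per query make all answers valid with probability at least $31/32$. In the same way, the final estimates of $\nabla\bar J$ and $\nabla^2\bar J$ are all within $1/T$ with probability at least $31/32$. So with probability at least $7/8$ these events hold and $x$ is a $6$-minimum.

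\paragraph{Stationarity}
Let $\vartheta_0$ attain the minimum in \eqref{eq:f} at $x$. The cells of $x$ and its neighbors cover the unit ball around $\vartheta_0$. Since $\bar J$ is Lipschitz, $\bar J\ge\bar J(\vartheta_0)-C_1/T$ on that ball, for some $C_1$ depending only on $d$. The function $\bar J+2C_1\|\cdot-\vartheta_0\|^2/T$ therefore attains its minimum over the ball at an interior point. At that point
\[
\max\{\|\nabla\bar J\|,-\lambda_{\min}(\nabla^2\bar J)\}\le4C_1/T .
\]
Rounding to the grid and estimating each change this quantity by $O(1/T)$, so it is at most $C_2/T$ at $\hat\vartheta$. In the original variable, the output satisfies
\[
\|\nabla J_H\|\le C_2\Rm\Gamma G\sqrt H/T\le\epsilon/2,\qquad -\lambda_{\min}(\nabla^2J_H)\le C_2\Rm\Gamma G^2H/T\le\delta/2,
\]
because $T\ge2C_2H/(\Gamma\eta)$ and $H\ge\Gamma$. Together with \eqref{eq:trunc}, this proves the lemma.\hfill$\square$

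\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
By Lemma~\ref{lem:red}, it suffices to bound the cost of noisy lattice search. Greedy descent costs $O(T)$, which settles $d\ge12$.

\subsection{Dimensions at Most Five}
We verify the guarantee of $\textsc{Descend}_j$ by induction. The case $j=0$ is immediate. Improving a point with a list never raises its value, and the result is within $4a$ of the least value on the list.

Let $h$ be the least value of $\tilde g$ among the samples in step 1. If more than $\sqrt{|V|}$ points of $V$ have value below $h$, then the samples missed the $\lceil\sqrt{|V|}\rceil$ lowest points. This has probability at most $e^{-n-3}$. There are fewer than $2^n$ calls with $j\ge1$, so with probability at least $15/16$ it never happens.

We have $\tilde g(x_1)\le h+4a$. If step 2 gives a drop, then $\tilde g(x_2)\le h-6a$. Points admitted in step 3 have value at most $\tilde g(x_2)+4a<h$, so $|V'|\le\sqrt{|V|}$. Points refused have value greater than $\tilde g(x_2)$. Since $\tilde g(x_3)\le\min_{V'}\tilde g+4a$, the call in step 4 cannot give a drop. It returns a minimum on $V'$ of value at most $\tilde g(x_2)$. Every neighbor of this point in $V\setminus V'$ was refused, so it is also a minimum on $V$.

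In either case, step 5 receives a $(5+(j-1)/n)$-minimum $y$ of $\tilde g$ on $V$ with $\tilde g(y)\le g(x)$. If $\|y-x\|_\infty=10na_j$, then $g(y)\le g(x)-10a_j$. Otherwise all neighbors of $y$ in $U$ belong to $V$, and removing the penalty adds at most $1/n$ to the tolerance. This completes the induction. Since $10a_n>T$, the top call returns a $6$-minimum.

Outside its two recursive calls, a call makes $O(n\sqrt{|V|})$ queries of cost $a_{j-1}^{-2}$. The total cost is at most
\[
C\,2^nn^{1+d/2}\max_{1\le j\le n}a_j^{d/2}a_{j-1}^{-2}.
\]
For $d\le3$, take $a_j=\lceil2^{(4/3)^j}\rceil$ for $j\ge1$ and $n=O(\log\log T)$. The cost is polylogarithmic in $T$. For $d=4,5$, take $a_j=\lceil e^{\sqrt{\log T}}\rceil^j$ and $n=\lceil\sqrt{\log T}\rceil$. The cost is $T^{d/2-2}e^{O(\sqrt{\log T})}$.

\subsection{Dimensions at Most Eleven}
We show that filtered jumps cost $O(T/L)$ with probability tending to one as $T\to\infty$. This gives $c_0=1/(2(n+1)^2)$. Let $p_0$ be a large absolute integer and set $n=6^{301}p_0$. Throughout this subsection, $O(1)$ denotes an absolute constant \emph{independent of $p_0$ and $n$}. We take $T$ large, so any factor depending only on $n$ is absorbed by one factor of $K$. Note that $K^{n+1}\le T$, and that $10K^i\le\varrho_i\le K^{i+1}/10$ for $1\le i\le n$.

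Each failed jump forces many lattice points to have values close to the current one. We will show that if greedy steps are frequent, the required volume grows from scale to scale until it no longer fits in $\ZZ^{11}$.

\subsubsection{Accounting and a Good Event}
A point accepted at level $i$ has $f(y)\le f(z)-K^i$. By induction, a completed round of level $i$ lowers $f$ by at least $K^i$, and by at least $L^2K^i$ if its jump fails. Thus there are at most $2T/K^i$ rounds of level $i$, and at most $2T/(L^2K^i)$ of them have a failed jump. All jumps together cost $O(n^4T/K)$. A round of level $i$ stays within $\ell_\infty$-distance $\varrho_i$ of its start, and within $\varrho_i/10$ if its jump fails.

Call $y$ a \emph{target} if $f(y)\le f(z)-5K^i$. A tested target is always accepted. For a search of $W$, let $M$ be the number of targets in $W$. Let $\Sigma$ be the sum over $y\in W$ of the largest possible cost of testing $y$. With probability tending to one, the following hold throughout the run.
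\begin{itemize}
\item[(E1)] Every failed search at a level $i\ge2$ has $\Sigma>MK^{i-2}$.
\item[(E2)] Marking marks $Q$ if $Q^+$ has at least $K^\nu$ points with $|f-f(z)|\le3K^b$.
\item[(E3)] Marking marks $Q$ only if $Q^+$ has at least $K^{\nu-1}$ points with $|f-f(z)|\le7K^b$.
\end{itemize}
For (E1), Wald's identity bounds the expected cost of reaching a target by $\Sigma/M$. If this is at most $K^{i-2}$, then each stretch of cost $2K^{i-2}$ succeeds with conditional probability at least $1/2$. One test costs less than $1$, so the budget contains $\Omega(K)$ such stretches. For (E2) and (E3), the number of draws in the relevant set is binomial. Its mean is at least $2K$ in (E2), and at most $3$ if the condition in (E3) fails. Each violation therefore has conditional probability $e^{-\Omega(K)}$, and there are only polynomially many in $T$ to exclude.

Assume (E1)--(E3). Let $\cG$ be the set of points at which a greedy step is taken. Their values are at least $1$ apart. It remains to prove $|\cG|<T/L$, so suppose that $|\cG|\ge T/L$.

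\subsubsection{A Regular Set of Greedy Points}
For each level $i\ge1$, discard the first $10K^i$ greedy points of every round whose jump fails. This removes at most $20T/L^2$ points. Also discard all greedy points of the level-$i$ rounds during which $f$ falls by more than $K^{i+1}$. This removes at most $(T/K^{i+1})(KL^2)^i\le T/L^2$ points. The remaining set $\cG_0$ has at least $T/(2L)$ points. For each $x\in\cG_0$ and $1\le i\le n$, a level-$i$ jump failed at a point $z=z_i(x)$ with
\begin{equation}\label{eq:z}
\|z-x\|_\infty\le\varrho_i/10,\qquad 10K^i\le f(z)-f(x)\le K^{i+1}.
\end{equation}

For integers $0\le p,b\le n$, define
\[
\cN_{p,b}(x)=\{y\in B_\infty(x,K^p):|f(y)-f(x)|\le K^b\}.
\]
For $p\le b$, a \emph{$(p,b)$-block} is the set of points of one $p$-cube whose values lie in one interval $[kK^b,(k+1)K^b)$ with $k\in\ZZ$.

\begin{lemma}\label{lem:profile}
There are a nonempty set $A\subseteq\cG_0$ and integer functions $v(p,b)$ and $m(p,b)\ge p-12$, nondecreasing in each argument, with the following properties. Write $u(p)=v(p,p)-p$.
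\begin{itemize}
\item[(a)] Every $x\in A$ has $K^{v(p,b)}\le|\cN_{p,b}(x)|<K^{v(p,b)+1}$. Every $(p,b)$-block meeting $A$ contains between $K^{m(p,b)-1}$ and $K^{m(p,b)+1}$ points of $A$. Also $u(p)\ge-12$.
\item[(b)] Every $A'\subseteq A$ has $\big|\bigcup_{x\in A'}\cN_{p,p}(x)\big|\ge|A'|K^{u(p)-1}$.
\item[(c)] For $p\le b\le n-3$, we have $u(b+3)\ge v(p+2,b+2)-m(p,b)-O(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
For $x\in\cG_0$, record the integer parts of $\log_K|\cN_{p,b}(x)|$ and $\log_K|\cG_0\cap E|$ for all admissible $p,b$, where $E$ is the $(p,b)$-block of $x$. The number of possible records depends only on $n$. Start with $A$ equal to the largest set of points sharing a record, and let $v,m$ be that record. They are nondecreasing because the sets involved are nested.

Call a $(p,b)$-block $E$ \emph{thin} if $|A\cap E|<|\cG_0\cap E|/K$, or if $p=b$ and $|A\cap E|<K^{p-12}$. While some thin block meets $A$, delete its points from $A$. Each block is emptied at most once. The first rule deletes at most $(n+1)^2|\cG_0|/K$ points in total.

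For the second rule we count the $(p,p)$-blocks meeting $\cG$. Rounds of level $p$ occupy consecutive ranges of values. So at most $4T/K^p$ pairs consisting of such a round and an interval $[kK^p,(k+1)K^p)$ occur. Each round meets at most $K^{11}/4$ of the $p$-cubes. There are thus at most $TK^{11-p}$ such blocks, and the second rule deletes at most $(n+1)T/K$ points. Both totals are $o(|\cG_0|)$, so $A$ stays nonempty. Now (a) holds and $m(p,b)\ge m(p,p)\ge p-12$. The bound on $u$ follows because the $(p,p)$-block of $x$ lies in $\cN_{p,p}(x)$.

For (b), the values on $A$ are $1$-separated, so a lattice point lies in at most $2K^p+1$ of the sets $\cN_{p,p}(x)$.

For (c), fix $x\in A$. Its $(b,b)$-block contains at least $K^{b-12}$ points of $A$, with at most $K^{m(p,b)+1}$ in any $p$-cube. We can therefore choose $K^{b-m(p,b)-O(1)}$ of them at mutual $\ell_\infty$-distance greater than $2K^{p+2}$. Their sets $\cN_{p+2,b+2}$ are disjoint and lie in $\cN_{b+3,b+3}(x)$.
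\end{proof}

We need two estimates for a search of $W\subseteq B_\infty(z,\varrho_i)$ from $z=z_i(x)$, where $x\in A$.

The first concerns its cost. Every test costs at most $K^{-2i+O(1)}$. If $j\ge i+3$ and $|f(y)-f(x)|>K^{j-1}$, then \eqref{eq:z} gives $|f(y)-f(z)|\ge5K^{j-2}$. The test of $y$ then ends by precision $K^{j-2}$ and costs at most $K^{-2j+O(1)}$. Since $W\subseteq B_\infty(x,K^{i+1})$, for every $b\in[i,n]$ we get
\begin{equation}\label{eq:Sigma}
\Sigma\le K^{O(1)}\Big(|W|K^{-2b}+\max_{i\le j\le b}K^{v(i+1,j)-2j}\Big).
\end{equation}

The second concerns its targets. Let $p\le i\le b$, and suppose that $x$ has the largest value in $A\cap E$ for an $(i,b)$-block $E$. By \eqref{eq:z}, all points of $\bigcup_{x'\in A\cap E}\cN_{p,p}(x')$ are targets and lie in $B_\infty(z,\varrho_i)$. If $W$ contains them, then Lemma~\ref{lem:profile}(a) and (b) give
\begin{equation}\label{eq:M}
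M\ge K^{m(i,b)+u(p)-2}.
\end{equation}

\subsubsection{Failure of a Plain Search}
Fix an integer $p\in[p_0,n/6]$. Choose $b\in[p,5p]$ to maximize $v(p+1,b)-2b$, and put
\[
s=11p-v(p+1,b)\ge-11 .
\]
Let $x$ have the largest value among the points of $A$ in some $(p,b)$-block. The search of the whole ball at $z_p(x)$ failed. Use \eqref{eq:Sigma} with $5p$ in place of $b$, together with \eqref{eq:M} and (E1). This gives
\[
\max\{p,\ v(p+1,b)-2b\}\ge m(p,b)+u(p)+p-O(1).
\]
The right side is at least $2p-O(1)$, so for large $p_0$ the maximum is its second term. Using $m(p,b)\ge p-12$ for the first inequality below and Lemma~\ref{lem:profile}(c) for the second, we obtain
\begin{align}
u(p)+2b+s&\le9p+O(1),\label{eq:A}\\
u(b+3)&\ge u(p)+2b+p-O(1).\label{eq:B}
\end{align}

\subsubsection{Failure of a Marked Search}
Suppose in addition that $s\le p/5$ and $b\ge1.7p$. We claim that some $j\in[p,b]$ satisfies
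\begin{equation}\label{eq:C}
u(j+3)\ge u(p)+2j+1.2p-O(1).
\end{equation}
Put $i=\lceil1.4p\rceil$ and $\nu=v(p+1,b)$, so that $p<i<b$. At level $i$, marking with $(p,b,\nu)$ costs
\[
K^{11(i-p)+s-2b+O(1)}\le K^{1.2p+O(1)}\le K^{i-1}.
\]
Every failed level-$i$ jump therefore tried this triple. Let $E$ be an $(i,b)$-block meeting $A$, let $x$ have the largest value in $A\cap E$, and let $W$ be the set obtained by marking at $z=z_i(x)$.

Every $x'\in A\cap E$ has $|f(x')-f(z)|\le2K^b$. If $Q$ is its $p$-cube, then $Q^+\supseteq\cN_{p+1,b}(x')$, so $Q$ is marked by (E2). Hence $W\supseteq\cN_{p,p}(x')$, and \eqref{eq:M} applies.

By (E3), if $Q$ is marked then $Q^+$ contains at least $K^{\nu-1}$ points of $\cN_{i+2,b+2}(x)$. Each point lies in at most $K^{O(1)}$ sets $Q^+$, and $|Q^+|\le K^{11p+O(1)}$. Thus $|W|\le K^{v(i+2,b+2)+s+O(1)}$, and \eqref{eq:Sigma} gives
\[
\Sigma\le K^{p/5+O(1)}\max_{i\le j\le b}K^{v(i+2,j+2)-2j}.
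\]
By (E1), some $j\in[i,b]$ has
\[
v(i+2,j+2)-2j+p/5\ge m(i,b)+u(p)+i-O(1).
\]
Since $m(i,b)\ge m(i,j)$, Lemma~\ref{lem:profile}(c) yields \eqref{eq:C}.

\subsubsection{The Contradiction}
Write $y(p)=u(p)/p$ and $\lambda=b/p\in[1,5]$. By Lemma~\ref{lem:profile}(a) and \eqref{eq:A}, for large $p_0$,
\begin{equation}\label{eq:range}
-0.1\le y(p)\le7.1\qquad(p_0\le p\le n/6).
\end{equation}
Inequalities \eqref{eq:A}--\eqref{eq:C} provide an integer $p'\in[p,6p]$ with
\[
y(p)\le A_1-2\lambda+O(1/p),\qquad y(p')\ge2+\frac{y(p)+A_2}{\lambda}-O(1/p),
\]
where $(A_1,A_2)$ is listed below. Because $\lambda\ge1$, these imply
\[
y(p')-y(p)\ge\psi(\lambda)-O(1/p),\qquad \psi(\lambda)=2\lambda+\frac{A_1+A_2}{\lambda}-A_1 .
\]
\begin{center}
\begin{tabular}{lll}
\toprule
Case&$(A_1,A_2)$&Lower bound on $\psi(\lambda)$\\
\midrule
$s>p/5$&$(8.8,\,1)$&$2\sqrt{19.6}-8.8>0.05$\\
$s\le p/5$ and $\lambda<1.7$&$(9,\,1)$&$\psi(1.7)>0.28$\\
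$s\le p/5$ and $\lambda\ge1.7$&$(9,\,1.2)$&$2\sqrt{20.4}-9>0.033$\\
\bottomrule
\end{tabular}
\end{center}
For large $p_0$, every case gives $y(p')\ge y(p)+0.03$. Starting at $p_0$ and repeating $300$ times, we reach $p\le6^{300}p_0=n/6$ with $y(p)\ge8.9$. This contradicts \eqref{eq:range}. Hence $|\cG|<T/L$, and the total cost is $O(T/L)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Until the last subsection, assume $d\ge5$ and put $D=d-1$. Write $x=(t,y)\in\RR\times\RR^D$, and call $t$ the time. We first build functions whose second-order stationary points reveal the end of a curve. We then hide that curve, and finally realize the functions as MDPs.

\subsection{Courses and Their Landscapes}
Let $100\le w\le\ell/4$. A \emph{course} $\omega$ of length $\ell$ and width $w$ consists of a curve and finitely many rooms. The curve is a $1$-Lipschitz map $\chi:[0,\ell]\to\RR^D$ with $\|\chi\|\le w$ and $\chi=0$ on $[0,100]$. A \emph{room} is a set
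\[
\{(t,y):t_1\le t\le t_2,\ \|y-\chi(t_1)\|\le3\min(t-t_1,w_1)\},
\]
where $100\le t_1<t_2\le\ell$, $0<w_1\le w/2$, and $\|\chi(t)-\chi(t_1)\|\le w_1$ on $[t_1,t_2]$. We call $\chi(\ell)$ the \emph{exit}.

Put $h(x)=\|y-\chi(t)\|$. The \emph{tube} is the set where $0\le t\le\ell$ and $h\le200$. Let $t_*(x)$ be the latest starting time $t_1$ of a room containing $x$, or $0$ if there is none. For $t\ge0$ define
\[
F_\omega(x)=\begin{cases}-t+(h(x)-100)_+,&x\text{ in the tube},\\ t+100-2t_*(x),&\text{otherwise}.\end{cases}
\]
For $t<0$ put $F_\omega(t,y)=F_\omega(0,y)-t$. Descent in the tube leads forward in time. Descent elsewhere in a room leads back to its entrance.

The functions of two courses of length $\ell$ agree outside $0\le t\le\ell$ and differ by at most $3\ell$ everywhere. By the triangle inequality, all rooms, and the part of the tube with $t\ge100$, lie in the \emph{envelope}
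\[
\{(t,y):0\le t\le\ell,\ \|y\|\le3\min(t,w)\}.
\]
Outside the envelope, $F_\omega$ does not depend on the course.

To obtain a bounded function, we add ridges along the boundary of $\mathcal Q=[-10\ell,10\ell]^d$. For $x\in\mathcal Q$ put
\[
\bar F_\omega(x)=F_\omega(x)+\frac{\|y\|}{100}+\ell\sum_{j=1}^d\big(4-(10\ell-|x_j|)^2\big)_+ .
\]
Extend $\bar F_\omega$ to $\RR^d$ by folding onto $\mathcal Q$. Let $\Phi_\omega=\bar F_\omega*\varphi$, where $\varphi$ is a fixed smooth radial probability density supported in the ball of radius $1/2$. Then $\Phi_\omega$ and its first two derivatives are bounded by $C\ell$.

\begin{lemma}\label{lem:land}
Let $\ell$ be large. Suppose that the image of $x_0$ under folding is at distance more than $210$ from $(\ell,\chi(\ell))$. Then one of the following holds throughout the ball of radius $1/2$ around $x_0$:
\begin{itemize}
\item[(a)] $\langle\nabla\Phi_\omega,\mathbf n\rangle\ge1/400$ for a fixed unit vector $\mathbf n$;
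\item[(b)] $\partial_j^2\Phi_\omega\le-\ell$ for a fixed coordinate $j$.
\end{itemize}
\end{lemma}
\begin{proof}
By symmetry assume $x_0=(t_0,y_0)\in\mathcal Q$, and let $\mathcal B$ be the unit ball around it.

Suppose first that $|x_{0,j}|\ge10\ell-1$ for some $j$. On $\mathcal B$, the folded $j$th ridge is a parabola with second derivative $-2\ell$. The other ridges do not depend on $x_j$. The remaining terms are $3$-Lipschitz on $\mathcal B$, because $\mathcal B$ is far from the tube and the rooms. Hence $\partial_j^2\Phi_\omega\le-2\ell+C$, which gives (b).

Otherwise $\mathcal B\subset\mathcal Q$. We find a vector $\mathbf v$ with $\|\mathbf v\|\le200$ such that $s\mapsto\bar F_\omega(x+s\mathbf v)-s/2$ is nondecreasing along segments in $\mathcal B$. Convolution then gives (a).

\emph{Case 1: $t_0\le-1$, or $|t_0|<1$ and $\|y_0\|\le50$.} Take $\mathbf v=(-1,0)$. Then $F_\omega$ increases at rate $1$ and no ridge decreases.

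\emph{Case 2: $|t_0|<1$ and $\|y_0\|>50$.} Take $\mathbf v=(0,200y_0/\|y_0\|)$. The term $\|y\|/100$ increases at rate at least $1$. On $\mathcal B$ the function $F_\omega$ is nondecreasing in $\|y\|$, and no ridge decreases.

\emph{Case 3: $t_0\ge1$, and $\mathcal B$ meets neither the tube nor a room.} Here $F_\omega=t+100$, and $\mathbf v=(1,0)$ works.

\emph{Case 4: $t_0\ge1$, and $\mathcal B$ meets the tube or a room.} The ridges vanish on $\mathcal B$. Extend $\chi$ as a constant beyond $\ell$ and put $h_0=h(x_0)$. On $\mathcal B$, the vector $y-\chi(t)$ stays within $2$ of $y_0-\chi(t_0)$. If $t_0>\ell-1$, then the hypothesis gives $h_0>208$. So $\mathcal B$ does not meet the end of the tube.

If $h_0\le50$, then $F_\omega=-t$ on $\mathcal B$ and we take $\mathbf v=(-1,0)$. Otherwise put $e=(y_0-\chi(t_0))/h_0$. Along either direction $(\pm1,5e)$, $h$ increases at rate at least $3.9$, and $\|y\|/100$ changes at rate at most $0.05$. If $50<h_0\le150$, then $\mathcal B$ lies in the tube and $\mathbf v=(-1,5e)$ works.

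If $h_0>150$, take $\mathbf v=(1,5e)$. Inside the tube $F_\omega$ increases at rate at least $2.9$. A segment can leave the tube but cannot enter it. On leaving, $F_\omega$ jumps by $2(t-t_*)\ge0$. Outside the tube, it suffices to show that the segment never enters a room, for then $t_*$ is nonincreasing.

Time increases along the segment. An entry would therefore occur at a zero of
\[
\psi=\|y-\chi(t_1)\|-3\min(t-t_1,w_1)
\]
with $t\le t_2$ and with $\psi>0$ just before it. At such a zero we have $t>t_1$, since $h>0$. Also
\[
\|\chi(t)-\chi(t_1)\|\le\min(t-t_1,w_1)=\|y-\chi(t_1)\|/3 .
\]
The angle between $e$ and $y-\chi(t_1)$ is thus at most $\arcsin(1/3)+\arcsin(2/150)<21^\circ$. So $\|y-\chi(t_1)\|$ increases at rate greater than $4$ near this zero, and $\psi$ is strictly increasing there. This is a contradiction.
\end{proof}

\subsection{Hiding the Exit}
Set
\[
(\kappa,\Lambda,\beta)=\begin{cases}\big(1-\frac9{2d},\ \frac{D}{3-9/(2d)},\ 1\big),&5\le d\le11,\\[2pt] \big(1,\ 2,\ \frac6{11}\big),&d\ge12.\end{cases}
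\]
Let $w(\ell)=\ell^\beta/4$, and define $\ell_0$ by $w(\ell_0)=100$.

An \emph{$(\ell,\sigma)$-pair} is a random quadruple $(\omega,\omega',Z,Z')$. Here $\omega,\omega'$ are courses of length $\ell$ and width $w(\ell)$, and $Z,Z'$ are nonnegative functions on $\RR^d$. We require:
\begin{itemize}
\item[(P1)] the quadruple has the same law as $(\omega',\omega,Z',Z)$;
\item[(P2)] given $\omega$, the exit of $\omega'$ is uniform on $Q_{w(\ell)}$;
\item[(P3)] $(F_\omega-F_{\omega'})^2\le Z+Z'$;
\item[(P4)] $\EE[Z(x)\mid\omega]\le\sigma$ for every $x$.
\end{itemize}

\begin{lemma}\label{lem:pair}
For every $\ell\ge\ell_0$ there is an $(\ell,\sigma)$-pair with $\sigma\le\ell^{-\kappa}(\log\ell)^C$.
\end{lemma}
\begin{proof}
For lengths in $[\ell_0,20\ell_0^\Lambda)$, use no rooms, and let the curve move linearly after time $100$ to a uniform point of $Q_{w(\ell)}$. Take two independent copies and $Z=Z'=9\ell^2$. In this range $\ell^\kappa\sigma\le C$.

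For a length $\hat\ell\ge20\ell_0^\Lambda$, put
\[
\ell=(\hat\ell/20)^{1/\Lambda},\quad m=\lceil\ell^{\kappa(\Lambda-1)}\rceil,\quad S=\ell^{1+(1-\kappa)(\Lambda-1)},\quad w=w(\ell),\quad\hat w=w(\hat\ell).
\]
Then $w\le\ell\le S$, $\hat w\ge2w$ and $mS\le\hat\ell/10$. From an $(\ell,\sigma)$-pair we build an $(\hat\ell,\hat\sigma)$-pair with
\begin{equation}\label{eq:rec}
\hat\ell^{\,\kappa}\hat\sigma\le C(\ell^\kappa\sigma+1).
\end{equation}
Since $\Lambda>1$, the recursion has depth $O(\log\log\hat\ell)$, and \eqref{eq:rec} proves the lemma.

\emph{The course.} Draw the following ingredients independently. For each $k=1,\dots,m$, draw a step uniformly from $Q_S$, a waiting time uniformly from $[0,S]$, and a course $\omega_k$ from the marginal of the given pair. Also draw a final point uniformly from $Q_{\hat w}$. Let $z_k$ be the sum of the first $k$ steps, folded onto $Q_{\hat w/2}$.

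After time $100$ come $m$ stages, each of duration $4S$. In stage $k$ the curve does the following.
\begin{enumerate}
\item It moves linearly to $z_k$ in time $2S$. The distance is at most $S+w\le2S$.
\item It rests for the $k$th waiting time, until a time that we call $\tau_k$.
\item It follows $\omega_k$, translated by $(\tau_k,z_k)$.
\item It rests until the stage ends.
\end{enumerate}
It then moves linearly to the final point. The time left for this move is $\hat\ell-100-4mS\ge2\hat w$. The rooms are the translated rooms of the $\omega_k$, together with their $m$ translated envelopes. This defines a course $\hat\omega$ of length $\hat\ell$ and width $\hat w$.

Inside the $k$th envelope, the definition of $F$ gives
\begin{equation}\label{eq:self}
F_{\hat\omega}(t,y)=F_{\omega_k}(t-\tau_k,y-z_k)-\tau_k .
\end{equation}
At the other points with $t\in[\tau_k,\tau_k+\ell]$, $F_{\hat\omega}$ does not depend on $\omega_k$.

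\emph{The partner.} Choose an independent uniform index $I\in\{1,\dots,m\}$. Keep the ingredients of the earlier stages, and the step and waiting time of stage $I$. Extend $\omega_I$ to a copy $(\omega_I,\omega_I',Z_I,Z_I')$ of the given pair, and use $\omega_I'$ in stage $I$. Draw all later ingredients afresh, including the final point. Call the result $\hat\omega'$.

The \emph{tail} of either course is the part of its tube and rooms after time $\tau_I+\ell$. Define
\[
\hat Z(t,y)=Z_I(t-\tau_I,y-z_I)\,\mathbf 1\{\tau_I\le t\le\tau_I+\ell\}+9\hat\ell^{\,2}\,\mathbf 1\{(t,y)\text{ is in the tail of }\hat\omega'\},
\]
and define $\hat Z'$ symmetrically. Properties (P1) and (P2) hold by construction. For (P3), the two functions agree before $\tau_I$. During $[\tau_I,\tau_I+\ell]$ we use \eqref{eq:self}. Afterwards both equal $t+100$ outside the two tails.

\emph{Verification of (P4).} Fix $x=(t,y)$ and condition on all ingredients of $\hat\omega$. The time $t$ lies in at most one interval $[\tau_k,\tau_k+\ell]$. So the first term of $\hat Z(x)$ has expectation at most $\sigma/m$.

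Next consider the tube of $\hat\omega'$. Condition also on $I$ and on the new waiting times. For $t>\tau_I+\ell$, the position of the curve has the form $\lambda U+V$, where $\lambda\in[1/2,1]$ is fixed and $U$ has conditional density at most $Cw^{-D}$ given $V$. We choose $U$ as follows.
\begin{itemize}
\item From the end of a subcourse to the middle of the next move, $U$ is the exit of that subcourse. The density bound follows from (P2).
\item From the middle of a move to the end of the next subcourse, $U$ is the entrance $z_k'$ of that subcourse. The bound follows from Lemma~\ref{lem:walk} with $j=1$, after conditioning on the earlier steps.
\item During the second half of the last move, $U$ is the final point.
\end{itemize}
Thus $x$ lies in the tube part of the tail with probability at most $Cw^{-D}$.

Finally, suppose that $t$ belongs to stage $k>I$. For $x$ to lie in a room of $\hat\omega'$, it must lie in the $k$th envelope. This requires $t\in[\tau'_k,\tau'_k+\ell]$ and $\|y-z'_k\|\le3w$, and these events are independent. The first has probability at most $\ell/S$. By Lemma~\ref{lem:walk}, the second has probability at most $Cw^D((S\sqrt{k-I})^{-D}+\hat w^{-D})$. Averaging over $I$ and using $\sum_jj^{-D/2}<\infty$, we obtain (P4) with
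\begin{equation}\label{eq:sigma}
\hat\sigma=\frac\sigma m+C\hat\ell^{\,2}\left[w^{-D}+\frac{\ell}{mS}\Big(\frac wS\Big)^D+\frac\ell S\Big(\frac w{\hat w}\Big)^D\right].
\end{equation}

\emph{The exponents.} We have $\hat\ell^{\,\kappa}/m\le20\ell^\kappa$. So \eqref{eq:rec} follows if each term in the bracket of \eqref{eq:sigma} is at most $C\ell^{-(2+\kappa)\Lambda}$.

If $d\ge12$, then $(2+\kappa)\Lambda=6$, $S=\ell$ and $m\ge\ell$. Up to constants the three terms are at most $\ell^{-6D/11}$, $\ell^{-1-5D/11}$ and $\ell^{-6D/11}$. Each is at most $\ell^{-6}$ because $D\ge11$.

If $5\le d\le11$, then $(2+\kappa)\Lambda=D$, which handles the first term. The third term is at most the second because $\hat w\ge mS$. The second is at most
\[
m^{-1}(\ell/S)^d\le\ell^{-(\Lambda-1)(\kappa+9/2)}.
\]
The inequality $(\Lambda-1)(\kappa+9/2)\ge(2+\kappa)\Lambda$ is equivalent to $5\Lambda\ge2\kappa+9$. It holds for $d=5$, where $\Lambda=40/21$ and $\kappa=1/10$. It holds for $d\ge6$, where $\Lambda\ge20/9$ and $\kappa\le1$.
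\end{proof}

\subsection{Realization as an MDP}
Given $\mu:\RR^d\to[-1/2,1/2]$ and $\lambda>0$, define an MDP with action space $\RR^d$ as follows. Put $H_0=\lceil\Gamma\rceil$. During the first $H_0$ steps the cost is zero, and the state records the step number and the sum of the actions so far. Let $\bar a$ be the average of these $H_0$ actions. The process then enters one of two absorbing states, with cost $\pm\Rm$ per step, with probabilities $(1\pm\mu(\lambda\bar a))/2$.

Only this last transition depends on $\mu$. Hence a trajectory, or a call to a generative model, can be simulated by one query in the sense of Lemma~\ref{lem:adv}.

The first three derivatives of the logarithm of the logistic density are bounded by $1$. So the policy in Theorem~\ref{thm:lower} satisfies Assumption~\ref{a2}. Let $\bar\zeta$ be the average of $H_0$ independent copies of $\zeta$. Then
\begin{equation}\label{eq:J}
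J(\theta)=\gamma^{H_0}\Rm\Gamma\;\EE\,\mu\big(x_\theta+\lambda\bar\zeta\big),\qquad x_\theta=\lambda G\theta/\sqrt d,\qquad \gamma^{H_0}\ge1/8 .
\end{equation}

Take $\mu=\Phi_\omega/(C_1\ell)$, with $C_1$ large enough that $|\mu|\le1/2$. Take $\lambda=\sqrt\Gamma/(C_2\log\ell)$. The coordinates of $\sqrt{H_0}\,\bar\zeta$ are subexponential uniformly in $H_0$. So for large $C_2$,
\[
\Pr(\|\lambda\bar\zeta\|>1/2)\le\ell^{-2}.
\]
This event contributes only $O(1/\ell)$ to the expectations of $\nabla\Phi_\omega$ and $\nabla^2\Phi_\omega$. By Lemma~\ref{lem:land} and \eqref{eq:J}, unless the folded image of $x_\theta$ is within $210$ of $(\ell,\chi(\ell))$, we have
\[
\|\nabla J(\theta)\|\ge\frac{c_1\Rm G\,\Gamma^{3/2}}{\ell\log\ell}\qquad\text{or}\qquad\lambda_{\min}(\nabla^2J(\theta))\le-\frac{c_1\Rm G^2\Gamma^2}{\log^2\ell},
\]
where $c_1\in(0,1)$ depends only on $d$. Set $\ell=c_1/(2\eta\log(1/\eta))$. If the constant in the theorem is small enough, then $\ell$ is large and either alternative rules out an $(\epsilon,\delta)$-SOSP.

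Now draw $(\omega,\omega',Z,Z')$ from Lemma~\ref{lem:pair}. By (P2), the two exits are more than $420$ apart with probability at least $0.9$. In that case the two MDPs have no common $(\epsilon,\delta)$-SOSP. Compose $Z$ and $Z'$ with the folding map, convolve them with $\varphi$, and divide by $(C_1\ell)^2$. By (P1), (P3), (P4) and Jensen's inequality, the resulting functions satisfy the hypotheses of Lemma~\ref{lem:adv} with $\sigma/(C_1\ell)^2$ in place of $\sigma$. Therefore
\[
N_d(\epsilon,\delta)\ge c\,\ell^2/\sigma\ge c\,\ell^{2+\kappa}(\log\ell)^{-C}=\tilde\Omega(\eta^{-2-\kappa}).
\]
This proves the second and third bounds of the theorem.

Alternative (b) of Lemma~\ref{lem:land} was needed only near the boundary of $\mathcal Q$. There $\bar F_\omega\ge\ell/20$, whereas $\bar F_\omega\le2$ on the unit ball around the origin. Such parameters have $J(\theta)>J(0)$. So the same bounds hold for finding $\theta$ with $\|\nabla J(\theta)\|\le\epsilon$ and $J(\theta)\le J(0)$.

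\subsection{The Bound in Every Dimension}
For any $d\ge1$, use the same MDP with $\lambda=\sqrt{H_0}/2$. Take $\mu(x)=C\eta\sin x_1$ and $\mu'(x)=C\eta\cos x_1$. The noise is symmetric and each coordinate has variance $\pi^2/3$, so $\EE\cos(\lambda\bar\zeta_1)\ge1-\pi^2/24>1/2$. By \eqref{eq:J}, the two objectives are $A\sin(k\theta_1)$ and $A\cos(k\theta_1)$, where $Ak>2\epsilon$ if $C$ is large. No parameter has gradient norm at most $\epsilon$ for both. Lemma~\ref{lem:adv} with $Z=Z'=C^2\eta^2$ gives $N_d(\epsilon,\delta)=\Omega(\eta^{-2})$.\hfill$\square$

\end{document}
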